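\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dn}{\partial_{\bf n}}
\begin{document}

\title{Wrong limits and exact convergence orders of curved-triangle elements for Dirichlet boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Du and Cai proved the order $k-1/2$ for a finite element method for Dirichlet boundary control on polygons, and remarked that it persists on smooth domains if polynomials of degree $k$ are used on curved triangles. This paper shows that the behavior of that method is decided by the algebraic degree of the boundary. All meshes are quasi-uniform and shape regular. On a convex or $C^{1,1}$ plane domain bounded by a piecewise analytic Jordan curve, the discrete solutions converge to the solution of a limit problem. In that problem the control costs nothing on those arcs that lie on no algebraic curve of degree at most $k$. Hence the method is correct for all data if and only if there is no such arc. If the boundary is a nonsingular algebraic curve of degree $m\le k$ and the data are smooth, the $L^2$ error of the state has the exact order $k-m+1/2$ on every mesh family, unless the optimal control lies in an explicit finite-dimensional space. In this setting the control converges with order $k-m+1$. This order cannot be improved when $k=m$, nor on the disc for any $k\ge2$. For analytic boundaries and smooth data, imposing the adjoint boundary condition at Gauss--Lobatto points restores the order $k-1/2$.
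\end{abstract}

\section{Introduction}\label{S1}
Let $\Omega\subset\mathbb R^2$ be a bounded domain whose boundary $\Gamma$ may be curved, and let $\gamma>0$. We are concerned with the Dirichlet boundary control problem
\begin{equation}\label{cost}
\min J(y,u),\qquad J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Gamma)}^2,
\end{equation}
in which the state $y$ and the control $u$ are related by
\begin{equation}\label{state}
-\Delta y=f\quad\text{in }\Omega,\qquad y=u\quad\text{on }\Gamma.
\end{equation}

Error estimates for linear elements on polygons were obtained by Casas and Raymond \cite{CR}, May et al.\ \cite{MRV} and Apel et al.\ \cite{AMPR}. Pfefferer and Vexler \cite{PV} treated convex polyhedra. For smooth domains, Deckelnick et al.\ \cite{DGH} used linear elements on a polygonal approximation and bounded the control error by $Ch|\ln h|^{1/2}$. The effect of changing the domain was studied in \cite{CS,CGM}. In all these works the approximations tend to the true solution; the paradox of \cite{CGM} concerns the rate.

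Du and Cai \cite{DC} eliminated the control and discretized the resulting system for $y$ and the adjoint state $z$ by elements of any degree $k$. On polygonal domains they proved
\begin{equation}\label{DCest}
\|y-y_h\|_{L^2(\Omega)}+\|u-u_h\|_{L^2(\Gamma)}+\|\nabla(z-z_h)\|_{L^2(\Omega)}\le Ch^{k-1/2}\big(|y|_{H^k}+|z|_{H^{k+1}}\big).
\end{equation}
For $k\ge2$ the regularity required here generally calls for a smooth boundary. The first of two proposals in \cite[Remark 3]{DC} is therefore to partition the exact domain into triangles with at most one curved side, to take for $V_h$ the continuous piecewise polynomials of degree $k$, and to put $V_h^0=V_h\cap H_0^1(\Omega)$. It is asserted there that \eqref{DCest} remains valid. The method is conforming, has no geometric error, and is uniformly stable.

We show that this assertion is false, and determine what is true instead. The meshes are quasi-uniform and shape regular throughout.
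\begin{itemize}
\item Let $\Gamma$ be a piecewise analytic Jordan curve, and let $\Omega$ be convex or $C^{1,1}$. The discrete solutions always converge. In the limit, however, the boundary values of the state are free of charge on every arc that lies on no algebraic curve of degree at most $k$, and $u_h$ tends to zero there (Theorem~\ref{Tlimit}). Linear elements thus have a wrong limit on the disc. On a suitable convex analytic domain, elements of every degree have a wrong limit for $f=0$, $y_d=1$.
\item Let $\Gamma$ be a nonsingular algebraic curve of degree $m\le k$, and let the data be smooth. The state converges in $L^2$ with order $k-m+1/2$. The adjoint state converges in $H^1$ with order $k-m+3/2$ if $k>m$, and with order $1$ if $k=m$. None of these orders can be improved on any mesh family (Theorems~\ref{Tupper}--\ref{Tborder}). Since $m\ge2$, the state loses at least one full order against \eqref{DCest}.
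\item In the same setting the control converges with order $k-m+1$. This is sharp on every mesh family if $k=m$, and on suitable meshes of the disc if $k\ge3$ (Theorems~\ref{Tborder} and \ref{Tdisc}). We do not prove its sharpness for $k>m>2$.
\end{itemize}
The theorems of \cite{DC} for polygons are not affected. The second, isoparametric, proposal of that remark is not considered here.

It is classical that polynomials can rarely vanish on a curved side \cite{SF,Scott}. Polynomials in the physical variables are nevertheless used on exactly curved cells \cite{SFH,AORW}, and the dimension of their trace space is known to depend on the degree of the curve \cite[Proposition 2.1]{AORW}. For the Poisson equation the smallness of $V_h^0$ only lowers the rate. In the control problem $V_h^0$ is also the test space of the state equation. Each missing test function gives the optimizer a degree of freedom that the boundary cost hardly sees, and in the limit the adjoint state is clamped.

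The closest phenomena that we know of are the plate paradox of Babu\v ska, see \cite{BP,BT}, and the emergence of clamped conditions on oscillating boundaries \cite{AL}. Both arise from a perturbation of the domain, which is exact here. We have not found the limit problem, or convergence orders depending on the algebraic degree, in the literature. Our upper bound for the state starts from the argument of Ciarlet and Raviart \cite{CiR}. The splitting of a discrete function into boundary and interior parts is taken from \cite{DC}, and the remedy that we analyze is Scott's interpolated boundary condition \cite{Scott}.

The plan is the following. Section~\ref{S2} states the variational formulation and the limit problem. Section~\ref{S3} introduces the method and measures the approximation power of $V_h^0$. Section~\ref{S4} proves stability and identifies the limit. Section~\ref{S5} contains the upper and lower error bounds, and Section~\ref{S6} the remedy. Two examples are worked out in Section~\ref{S7}.

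\section{The variational formulation and a limit problem}\label{S2}
For a set $M$ we write $(\cdot,\cdot)_M$ and $\|\cdot\|_M$ for the inner product and norm of $L^2(M)$, $\|\cdot\|_{s,M}$ and $|\cdot|_{s,M}$ for the norm and seminorm of $H^s(M)$, and $\|\cdot\|_{\infty,M}$ for the maximum norm. The set is dropped when $M=\Omega$. The polynomials of total degree at most $j$ are denoted by $P_j$, and
\[
b(v,\phi)=\gamma(v,\phi)_\Gamma+(v,\phi),\qquad \tn{v}^2=b(v,v).
\]

We assume that $\Gamma$ is a Jordan curve made of finitely many closed arcs, each with a regular parametrization that is real analytic up to the endpoints, and that $\Omega$ is convex or $C^{1,1}$. The solution operator $G=(-\Delta)^{-1}$ of the homogeneous Dirichlet problem is then an isomorphism from $L^2(\Omega)$ onto
\[
X=H^2(\Omega)\cap H_0^1(\Omega),
\]
see \cite[Theorems 2.2.2.3 and 3.2.1.2]{Gr}. Let $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$. For $(y,u)\in L^2(\Omega)\times L^2(\Gamma)$, equation \eqref{state} means that
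\begin{equation}\label{vw}
-(y,\Delta w)+(u,\dn w)_\Gamma=(f,w)
\end{equation}
for all $w\in X$.

The \emph{degree} of an arc is the least degree of a nonzero polynomial vanishing on it, and is $\infty$ if there is none. Fix $k\ge1$, let $\Gamma_1$ be the union of the arcs of degree greater than $k$, and put
\[
W=\{w\in X:\ \dn w=0\ \text{on }\Gamma_1\}.
\]
The \emph{limit problem} is to minimize $J$ over the pairs that satisfy \eqref{vw} for $w\in W$ only. The values of $u$ on $\Gamma_1$ do not enter this constraint. The state therefore obeys no boundary condition on $\Gamma_1$ and causes no control cost there.

\begin{lemma}\label{Lopt}
Let $Y=X$ or $Y=W$. Exactly one triple $(y,u,z)\in L^2(\Omega)\times L^2(\Gamma)\times Y$ satisfies \eqref{vw} for all $w\in Y$ together with
\begin{equation}\label{adj}
-\Delta z=y-y_d,\qquad \gamma u=\dn z.
\end{equation}
The pair $(y,u)$ is the unique minimizer of $J$ subject to \eqref{vw} for all $w\in Y$.
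\end{lemma}
\begin{proof}
Elimination of $y$ and $u$ gives the coercive problem
\[
(\Delta z,\Delta w)+\gamma^{-1}(\dn z,\dn w)_\Gamma=(f,w)+(y_d,\Delta w)\qquad\forall\, w\in Y.
\]
If $(y+y',u+u')$ is another admissible pair, then $(y-y_d,y')+\gamma(u,u')_\Gamma=-(y',\Delta z)+(u',\dn z)_\Gamma=0$. Hence its cost is strictly larger.
\end{proof}

We reserve $(y,u,z)$ for $Y=X$ and write $(y_*,u_*,z_*)$ for $Y=W$. If $u=0$ on $\Gamma_1$, then $z\in W$ and the triples coincide. Otherwise $z\notin W$, and \eqref{adj} shows that all three components differ.

For each arc of degree at most $k$, fix a nonzero polynomial $p$ of least degree vanishing on it. By minimality $\nabla p$ does not vanish identically on the arc, and by analyticity it has finitely many zeros there. Let $\Sigma$ be the finite set formed by these zeros and by the endpoints of all arcs.

\begin{lemma}\label{Ldense}
The functions in $W$ that vanish near $\Sigma$ are dense in $W$.
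\end{lemma}
\begin{proof}
Let $w\in W$, $x_0\in\Sigma$ and $\tau=|x-x_0|$. The logarithmic Hardy inequality for $H^1$ functions in the plane shows that $|\nabla w|/(\tau\ln\tau)$ is square integrable near $x_0$. Extend $w$ by zero. It vanishes somewhere on each small circle about $x_0$, so the Friedrichs inequality on these circles shows that $w/(\tau^2\ln\tau)$ is square integrable too. Let $\chi_\varepsilon=\chi(\ln\tau/\ln\varepsilon)$, where $\chi$ is smooth, equals $1$ on $(-\infty,1]$ and equals $0$ on $[2,\infty)$. Then $\chi_\varepsilon=1$ for $\tau\ge\varepsilon$, and $|D^j\chi_\varepsilon|\le C\tau^{-j}|\ln\tau|^{-1}$ for $j=1,2$. By dominated convergence, $\chi_\varepsilon w\in W$ tends to $w$ in $H^2(\Omega)$. We treat the points of $\Sigma$ one after another.
\end{proof}

If $\Gamma$ is smooth, then $G:H^s(\Omega)\to H^{s+2}(\Omega)$ is bounded for $s\ge0$, and harmonic extension $H^s(\Gamma)\to H^{s+1/2}(\Omega)$ is bounded for $s\ge-1/2$; see \cite{LM}. We apply these facts in turn, starting from $z\in H^2(\Omega)$. It follows that $y,z\in C^\infty(\overline\Omega)$ for smooth data, that is, for $f,y_d\in C^\infty(\overline\Omega)$, and that
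\begin{equation}\label{reg}
\|y\|_{1+s}+\|z\|_{2+s}\le C\|y_d\|_s\qquad\text{if }f=0\text{ and }0\le s\le1.
\end{equation}
Green's formula then gives the formulation of \cite{DC}:
\begin{equation}\label{cont}
(\nabla y,\nabla\psi)=(f,\psi)\quad\forall\,\psi\in H_0^1(\Omega),\qquad
(\nabla z,\nabla\phi)-b(y,\phi)=-(y_d,\phi)\quad\forall\,\phi\in H^1(\Omega).
\end{equation}

\section{Finite element approximation and preliminary results}\label{S3}
Let $\mathcal T_h$ be a conforming partition of $\overline\Omega$ into closed triangles. Each triangle has at most one side on $\Gamma$. Such a side is a piece of one of the arcs, and all other sides are straight. We assume that the straight triangle with the same vertices as $K\in\mathcal T_h$ has angles at least $\alpha>0$, and that $h/\kappa\le h_K\le h$ for $h_K=\operatorname{diam}K$. A \emph{mesh family} is a sequence of such partitions with fixed $\alpha,\kappa$ and $h\to0$. Put
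\[
V_h=\{v\in C(\overline\Omega):\ v|_K\in P_k\ \ \forall K\in\mathcal T_h\},\qquad V_h^0=V_h\cap H_0^1(\Omega).
\]
The method of \cite[Remark 3]{DC} seeks $(y_h,z_h)\in V_h\times V_h^0$ with
\begin{align}
(\nabla y_h,\nabla\psi)&=(f,\psi)&&\forall\,\psi\in V_h^0,\label{d1}\\
(\nabla z_h,\nabla\phi)-b(y_h,\phi)&=-(y_d,\phi)&&\forall\,\phi\in V_h,\label{d2}
\end{align}
and sets $u_h=y_h|_\Gamma$. All integrals are exact.

The notation $A\lesssim B$ stands for $A\le CB$ for all sufficiently small $h$, and $A\approx B$ for two-sided bounds. The constants may depend on $\Omega,k,\gamma,\alpha,\kappa$ and on the data $f,y_d$. When a constant is said to be independent of $\kappa$, the threshold for $h$ may still depend on $\kappa$.

Let $\mathcal B_h$ be the set of elements $K$ that have a side $E_K$ on $\Gamma$, let $a_K$ be the opposite vertex, and let $S_h$ be the union of these elements. After scaling to unit size, they are $O(h)$ perturbations in $C^1$ of straight triangles. The usual inverse, trace and Bramble--Hilbert inequalities \cite{BS} therefore hold uniformly. So do the Friedrichs and Sobolev inequalities
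\begin{equation}\label{fried}
\|v\|_K\lesssim h_K\|\nabla v\|_K,\qquad \|v\|_{\infty,K}\lesssim\|\nabla v\|_K+h_K|v|_{2,K}\qquad\text{if }v=0\text{ on }E_K.
\end{equation}

We use the standard Lagrange nodes of the straight triangles, except that the nodes on the chord of $E_K$ are replaced by the $k+1$ Gauss--Lobatto points of $E_K$ with respect to arc length. These nodes are within $O(h_K^2)$ of a unisolvent set of the straight triangle, so the nodal basis exists and is uniformly bounded. The nodal interpolant $I_h$ satisfies
\begin{equation}\label{int}
\|v-I_hv\|_{\infty,K}+\|\nabla(v-I_hv)\|_K\lesssim h_K^{s-1}|v|_{s,K},\qquad s=2,\dots,k+1.
\end{equation}
The constants in \eqref{fried} and \eqref{int} are independent of $\kappa$. We write $I_h^j$ for the same interpolant with degree $j$ in place of $k$.

Let $R_h^0:H^1(\Omega)\to V_h^0$ and $R_h:H^1(\Omega)\to V_h$ be the Ritz projections, the second normalized to preserve the mean. Then $\|v-R_hv\|_1\lesssim h^s\|v\|_{1+s}$ for $0\le s\le k$. The corresponding estimate for $R_h^0$, on which \cite[Remark 3]{DC} relies, is the one that fails. We therefore study
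\[
d_h(w)=\|\nabla(w-R_h^0w)\|=\min_{w_h\in V_h^0}\|\nabla(w-w_h)\|.
\]
If $E_K\subset\Gamma_1$, every function in $V_h^0$ vanishes on $K$. Indeed, a polynomial that vanishes on $E_K$ vanishes on the whole analytic arc. Rates will be obtained under the following assumption.
\begin{itemize}
\item[(A)] There is an irreducible real polynomial $p$ of degree $m\le k$ with $p=0$ and $\nabla p\ne0$ on $\Gamma$.
\end{itemize}
Under (A), $\Gamma$ is an analytic curve, $m\ge2$ and $W=X$. We then put
\[
r=k-m+1\in\{1,\dots,k-1\},\qquad \sigma=\min\{1,r-1/2\}.
\]
By B\'ezout's theorem, the polynomials in $P_k$ that vanish on $E_K$ are exactly those in $pP_{r-1}$.

\begin{lemma}\label{Lapp}
{\rm(a)} Let $w\in W$ vanish in a neighborhood of $\Sigma$. There is $w_h\in V_h^0$ with
\begin{equation}\label{appa}
\|\nabla(w_h-I_hw)\|\lesssim h\|w\|_{2,S_h},
\end{equation}
where the constant and the threshold for $h$ depend on the neighborhood. Under {\rm(A)}, this holds uniformly for all $w\in X$.

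{\rm(b)} Assume {\rm(A)}, let $w\in X$ be smooth, and put $g=w/p$ near $\Gamma$. Then
\begin{align}
d_h(w)^2&\lesssim\sum_{K\in\mathcal B_h}h_K^{2r+2}\|D^rg\|_{\infty,K}^2+h^{2k}|w|_{k+1}^2,\label{appup}\\
d_h(w)^2+C_wh^{2r+3}&\gtrsim\sum_{K\in\mathcal B_h}h_K^{2r+2}\|D^rg\|_{\infty,K}^2,\label{applow}
\end{align}
where only $C_w$ depends on $w$. All constants in the lemma are independent of $\kappa$.
\end{lemma}
\begin{proof}
Suppose that polynomials $v_K\in P_k$, $K\in\mathcal B_h$, vanish on $E_K$ and form a continuous function on $S_h$. Define $w_h\in V_h$ by the values of this function at the nodes in $S_h$ and by those of $w$ at the other nodes. Then $w_h|_K=v_K$, so $w_h\in V_h^0$. Since nodal basis functions have bounded energy in two dimensions,
\begin{equation}\label{glue}
\|\nabla(w_h-I_hw)\|^2\lesssim\sum_{K\in\mathcal B_h}\|w-v_K\|_{\infty,K}^2.
\end{equation}

(a) If $E_K\subset\Gamma_1$, take $v_K=0$. Both $w$ and $\nabla w$ vanish on $E_K$, so \eqref{fried} gives $\|w\|_{\infty,K}\lesssim h_K|w|_{2,K}$. On the other boundary elements take $v_K=c_Kp$, where $c_K=0$ if $w(a_K)=0$, and $c_K=w(a_K)/p(a_K)$ otherwise.

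If $w(a_K)\ne0$, then $K$ and its neighbors keep a fixed distance from $\Sigma$. There $\nabla p$ is normal to $\Gamma$ and bounded away from zero, so the angle condition gives $|p(a_K)|\approx h_K$. A boundary element $K'$ that meets $K$ belongs to the same arc. Either $K\cap K'$ is a single vertex on $\Gamma$, where both polynomials vanish, or $a_{K'}=a_K$ and $c_{K'}=c_K$. Hence the $v_K$ form a continuous function.

By \eqref{fried}, $h_K|c_K|\lesssim\|w\|_{2,K}$. Since $w-v_K$ vanishes at the three vertices, \eqref{int} for $I_h^1$ yields
\[
\|w-v_K\|_{\infty,K}\lesssim h_K|w-c_Kp|_{2,K}\lesssim h_K|w|_{2,K}+h_K^2|c_K|\lesssim h_K\|w\|_{2,K}.
\]
Now \eqref{appa} follows from \eqref{glue}. Under (A) one polynomial serves for all of $\Gamma$, and no point has to be excluded.

(b) Take $v_K=p\,I_h^{r-1}g$ if $r\ge2$, and $v_K=g(a_K)p$ if $r=1$. In both cases $\|w-v_K\|_{\infty,K}\lesssim h_K^{r+1}\|D^rg\|_{\infty,K}$. With \eqref{glue} and \eqref{int}, this proves \eqref{appup}.

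Conversely, $R_h^0w=pq$ on $K\in\mathcal B_h$ for some $q\in P_{r-1}$. Let $B\subset K$ be the incircle disc of the straight triangle, shrunk by the factor $1/2$ about its center. Then $|p|\gtrsim h_K$ on $B$, and \eqref{fried} gives
\[
\|\nabla(w-R_h^0w)\|_K\gtrsim h_K^{-1}\|p(g-q)\|_K\gtrsim\|g-q\|_B.
\]
Let $T$ be the Taylor polynomial of $g$ of degree $r$ at the center of $B$. Then $\|g-T\|_B\le C_wh_K^{r+2}$. As $D^rq=0$, the inverse inequality gives $\|T-q\|_B\gtrsim h_K^{r+1}|D^rT|$. Therefore
\[
h_K^{r+1}\|D^rg\|_{\infty,K}\lesssim\|\nabla(w-R_h^0w)\|_K+C_wh_K^{r+2}.
\]
We square, sum, and use $\sum_{K\in\mathcal B_h}h_K\lesssim1$ to obtain \eqref{applow}.
\end{proof}

\begin{lemma}\label{Ldual}
Assume {\rm(A)}. Then
\begin{align}
d_h(w)&\lesssim h\|w\|_2&&\text{for }w\in X,\label{h2}\\
\|v\|&\lesssim h\|\nabla v\|+\|v\|_\Gamma&&\text{for }v\in H^1(\Omega)\text{ with }R_h^0v=0,\label{AN}\\
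d_h(w)&\lesssim h^{1+\sigma}\|w\|_3&&\text{for }w\in X\cap H^3(\Omega),\label{h3}\\
d_h(G\varphi)&\lesssim h^{3/2}\|\varphi\|_\Gamma&&\text{for harmonic }\varphi\in C^\infty(\overline\Omega).\label{harm}
\end{align}
The constants in \eqref{h2} and \eqref{AN} are independent of $\kappa$.
\end{lemma}
\begin{proof}
Lemma~\ref{Lapp}(a) gives
\begin{equation}\label{base}
d_h(w)\lesssim\|\nabla(w-I_hw)\|+h\|w\|_{2,S_h},
\end{equation}
which implies \eqref{h2}. Estimate \eqref{AN} follows from \eqref{h2} and
\[
\|v\|^2=(\nabla v,\nabla(Gv-R_h^0Gv))-(v,\dn Gv)_\Gamma.
\]

Let $t$ denote the distance to $\Gamma$, and let $\Gamma_t$, $0\le t\le t_0$, be the inner parallel curves. They bound uniformly smooth domains $\Omega_t$, and
\begin{equation}\label{strip}
\|v\|_{S_h}\lesssim h^{1/2}\sup_t\|v\|_{\Gamma_t}\lesssim h^{1/2}\|v\|_1.
\end{equation}
For $r=1$, \eqref{h3} follows from \eqref{base} and \eqref{strip}, because $k\ge2$. For $r\ge2$, we use $v_K=p\,I_h^1g$ with $g=w/p$ in \eqref{glue}, and get $d_h(w)\lesssim h^2(\|w\|_3+|g|_{2,S_h})$. In normal coordinates $(s,t)$ we have $w(s,t)/t=\int_0^1\partial_tw(s,\lambda t)\,d\lambda$, while $t/p$ is smooth. Minkowski's inequality gives $\|g\|_{2,S_h}\lesssim\|w\|_3$, and \eqref{h3} is proved.

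Finally let $w=G\varphi$. Interpolating between $s=2$ and $s=3$ in \eqref{int}, we have $\|\nabla(w-I_hw)\|\lesssim h^{3/2}\|w\|_{5/2}\lesssim h^{3/2}\|\varphi\|_\Gamma$. By \eqref{base} and \eqref{strip}, it remains to prove
\begin{equation}\label{par}
\|F\|_{\Gamma_t}\lesssim\|\varphi\|_\Gamma
\end{equation}
for every derivative $F$ of $w$ of order at most two. The trace theorem gives $\|F\|_{1/2,\Gamma_t}\lesssim\|w\|_3\lesssim\|\varphi\|_{1/2,\Gamma}$. For $\mu\in H^{1/2}(\Gamma_t)$, choose $\Phi$ with $\Phi=\dn\Phi=\dn^2\Phi=0$ and $\dn^3\Phi=\mu$ on $\Gamma_t$, and with $\|\Phi\|_{4,\Omega_t}\lesssim\|\mu\|_{1/2,\Gamma_t}$. Since $\Delta^2F=0$, Green's formula reads $(F,\mu)_{\Gamma_t}=(F,\Delta^2\Phi)_{\Omega_t}$. Thus $\|F\|_{-1/2,\Gamma_t}\lesssim\|w\|_2\lesssim\|\varphi\|_{-1/2,\Gamma}$. Interpolation of the linear map $\varphi|_\Gamma\mapsto F|_{\Gamma_t}$ between these two bounds gives \eqref{par}.
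\end{proof}

Let $\widetilde V_h^0$ consist of the functions in $V_h$ that vanish at the nodes on $\Gamma$. We split $v\in V_h$ as $v=v^i+v^b$, where $v^i\in\widetilde V_h^0$ and $v^b$ vanishes at all nodes off $\Gamma$. The next lemma is the curved counterpart of \cite[Lemma 2]{DC}. In contrast to the polygonal case, $v^i$ need not belong to $V_h^0$.

\begin{lemma}\label{Lsplit}
For $v\in V_h$ we have $\|\nabla v^b\|\lesssim h^{-1/2}\|v^b\|_\Gamma$ and $\|v^i\|_\Gamma\lesssim h^{1/2}\|v\|$.
\end{lemma}
\begin{proof}
For $q\in P_k$, let $\Lambda q$ be the polynomial of degree $k$ in the arc length that interpolates $q$ at the nodes of $E_K$. All arc length derivatives of $q$ involve only its derivatives of order at most $k$. Hence
\[
\|q-\Lambda q\|_{E_K}\lesssim h^{1/2}h^{k+1}\|q\|_{W^{k,\infty}(K)}\lesssim h^{1/2}\|q\|_K.
\]
Since $\Lambda v^i=0$ and $\|v^i\|_K\lesssim\|v\|_K$, the second assertion follows. Let $\nu^2$ be the sum of the squared values of $v$ at the nodes on $\Gamma$. Then $\|\nabla v^b\|\lesssim\nu$, $\|v^b\|\lesssim h\nu$ and $\|\Lambda v^b\|_\Gamma\approx h^{1/2}\nu$. The displayed estimate gives $\|v^b\|_\Gamma\gtrsim h^{1/2}\nu$, which proves the first assertion.
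\end{proof}

\section{Stability and limit of the discrete solution}\label{S4}
The energy argument of \cite{DC} does not use the shape of the boundary. We repeat it for completeness.

\begin{theorem}\label{Tstab}
Problem \eqref{d1}--\eqref{d2} has a unique solution, and $\tn{y_h}+\|\nabla z_h\|\le C(\|f\|_{-1}+\|y_d\|)$ with $C$ independent of the mesh and the data.
\end{theorem}
\begin{proof}
The choice $\phi=z_h$ gives $\|\nabla z_h\|\le C\|y_h-y_d\|$. The choices $\psi=z_h$ and $\phi=y_h$ give
\begin{equation}\label{energy}
\tn{y_h}^2=(f,z_h)+(y_d,y_h).
\end{equation}
The bound follows from Young's inequality. It implies that the square linear system is nonsingular.
\end{proof}

Put $\zeta_h=G(y_h-y_d)\in X$ and $\rho_h=\zeta_h-z_h$. Subtracting \eqref{d2} from Green's formula for $\zeta_h$, we obtain
\begin{equation}\label{key}
(\nabla\rho_h,\nabla\phi)=(\dn\zeta_h-\gamma u_h,\phi)_\Gamma\qquad\forall\,\phi\in V_h.
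\end{equation}
In particular $z_h=R_h^0\zeta_h$. Because \eqref{key} holds on all of $V_h$, it forces $z_h$ to be close to $\zeta_h$. This is possible only if $\zeta_h$ adapts to the defects of $V_h^0$.

\begin{theorem}\label{Tlimit}
Let $\Omega$ be as in Section~\ref{S2}, $f\in H^{-1}(\Omega)$ and $y_d\in L^2(\Omega)$. For every $k\ge1$ and every mesh family,
\begin{equation}\label{limit}
\|y_h-y_*\|+\|u_h-u_*\|_\Gamma+\|\nabla(z_h-z_*)\|\to0.
\end{equation}
Consequently, $y_h\to y$ in $L^2(\Omega)$ if and only if $u=0$ on $\Gamma_1$, and the same criterion holds for $u_h\to u$ in $L^2(\Gamma)$. The method converges to the true solution for all data if and only if every arc of $\Gamma$ has degree at most $k$.
\end{theorem}
\begin{proof}
By Theorem~\ref{Tstab} and the inverse inequality,
\[
\|y_h\|+\|u_h\|_\Gamma+\|\zeta_h\|_2+h\|\nabla y_h\|\lesssim1.
\]
Take any subsequence along which $y_h\rightharpoonup\bar y$ in $L^2(\Omega)$ and $u_h\rightharpoonup\bar u$ in $L^2(\Gamma)$. Then $\zeta_h$ tends to $\bar z=G(\bar y-y_d)$ weakly in $H^2(\Omega)$ and strongly in $H^1(\Omega)$.

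\emph{Step 1: the boundary conditions.} Test \eqref{key} with $\phi=I_h\zeta_h-z_h=\rho_h-(\zeta_h-I_h\zeta_h)$. Since $\rho_h=0$ on $\Gamma$, \eqref{int} gives $\|\phi\|_\Gamma\lesssim h^{3/2}$ and
\[
\|\nabla\rho_h\|^2\lesssim h\|\nabla\rho_h\|+h^{3/2}.
\]
Hence $\|\nabla\rho_h\|^2\lesssim h^{3/2}$, and $z_h\to\bar z$ in $H^1(\Omega)$. On the elements with $E_K\subset\Gamma_1$ we have $z_h=0$, that is, $\zeta_h=\rho_h$. The scaled trace inequality yields
\[
\|\dn\zeta_h\|_{\Gamma_1}^2\lesssim h^{-1}\|\nabla\rho_h\|^2+h|\zeta_h|_2^2\lesssim h^{1/2}.
\]
Therefore $\bar z\in W$. Testing \eqref{key} with the interpolant of a fixed smooth function and passing to the limit, we find $\gamma\bar u=\dn\bar z$.

\emph{Step 2: an interior estimate.} Fix $\omega\in C_c^\infty(\Omega)$. For small $h$, $\psi=I_h(\omega^2y_h)$ vanishes on $S_h$ and so belongs to $V_h^0$. The superapproximation argument of \cite{NS} gives
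\[
\|\nabla(\omega^2y_h-\psi)\|_K\lesssim h^k|\omega^2y_h|_{k+1,K}\le C_\omega h^k\|y_h\|_{k,K}\le C_\omega\|y_h\|_K.
\]
It follows from \eqref{d1} that
\begin{equation}\label{cacc}
\|\omega\nabla y_h\|^2=(\nabla y_h,\nabla(\omega^2y_h-\psi))+(f,\psi)-2(\omega\nabla y_h,y_h\nabla\omega)\le C_\omega h^{-1}.
\end{equation}

\emph{Step 3: the state equation.} Let $w\in W$ vanish near $\Sigma$, and take $w_h$ from Lemma~\ref{Lapp}(a). By Green's formula and \eqref{d1},
\[
-(y_h,\Delta w)+(u_h,\dn w)_\Gamma=(f,w_h)+(\nabla y_h,\nabla(I_hw-w_h))+(\nabla y_h,\nabla(w-I_hw)).
\]
The first term on the right tends to $(f,w)$. The second is bounded by $C\|w\|_{2,S_h}$, which tends to zero. For the third, let $U_t=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<t\}$ and choose $\omega$ with $\omega=1$ outside $U_t$. For $h<t$, \eqref{int} and \eqref{cacc} give
\[
|(\nabla y_h,\nabla(w-I_hw))|\lesssim\sum_Kh\|\nabla y_h\|_K|w|_{2,K}\lesssim C_\omega h^{1/2}|w|_2+|w|_{2,U_{2t}}.
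\]
Letting first $h\to0$ and then $t\to0$, we see that $(\bar y,\bar u)$ satisfies \eqref{vw} for this $w$. By Lemma~\ref{Ldense} it does so for all $w\in W$. Lemma~\ref{Lopt} now gives $(\bar y,\bar u,\bar z)=(y_*,u_*,z_*)$, so the whole family has these limits.

\emph{Step 4: strong convergence.} By \eqref{energy}, and by \eqref{vw} for $(y_*,u_*)$ with $w=z_*$,
\[
\|y_h\|^2+\gamma\|u_h\|_\Gamma^2\to(f,z_*)+(y_d,y_*)=\|y_*\|^2+\gamma\|u_*\|_\Gamma^2.
\]
Together with weak convergence, this proves \eqref{limit}.

The criterion $u=0$ on $\Gamma_1$ was noted after Lemma~\ref{Lopt}. If $\Gamma_1\ne\emptyset$, choose $z\in X\setminus W$, put $u=\gamma^{-1}\dn z$ and $f=0$, define $y$ by \eqref{vw}, and put $y_d=y+\Delta z$. For these data the limit is wrong.
\end{proof}

\begin{remark}
If $\Gamma_1=\Gamma$, then $W=H_0^2(\Omega)$ and $u_*=0$. The state $y_*$ is the $L^2$ projection of $y_d$ onto the set of all solutions of $-\Delta y=f$ in $L^2(\Omega)$. The limit does not depend on $\gamma$ at all.
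\end{remark}

\section{Analysis of error}\label{S5}
In this section we assume (A) and smooth data. Write
\[
e=y-y_h=\eta+\theta,\qquad\eta=y-R_hy,\qquad\theta=R_hy-y_h,\qquad e_z=z-z_h.
\]
Then $\|\eta\|_1\lesssim h^k\le h^{r+1}$. From \eqref{cont} and \eqref{d1}--\eqref{d2} we get
\begin{equation}\label{err}
R_h^0e=R_h^0\theta=0,\qquad b(e,\phi)=(\nabla e_z,\nabla\phi)\quad\forall\,\phi\in V_h.
\end{equation}

\begin{theorem}\label{Tupper}
Assume {\rm(A)} and smooth data. On every mesh family,
\begin{align}
\|y-y_h\|+h\|\nabla(y-y_h)\|&\lesssim h^{k-m+1/2},\label{upy}\\
\|u-u_h\|_\Gamma&\lesssim h^{k-m+1},\label{upu}\\
\|\nabla(z-z_h)\|&\lesssim\begin{cases}h^{k-m+3/2},&k>m,\\ h,&k=m.\end{cases}\label{upz}
\end{align}
\end{theorem}
\begin{proof}
By \eqref{appup}, $d_h(z)\lesssim h^{r+1/2}$. The choice $\phi=\theta$ in \eqref{err} and the inverse inequality give
\[
\tn\theta^2=(\nabla(z-R_h^0z),\nabla\theta)-b(\eta,\theta)\lesssim\big(h^{-1}d_h(z)+h^k\big)\tn\theta.
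\]
Hence $\tn\theta+\tn e\lesssim h^{r-1/2}$, and \eqref{upy} follows from the inverse inequality. The choice $\phi=R_h^0z-z_h$ gives
\begin{equation}\label{ez}
\|\nabla e_z\|\lesssim d_h(z)+\|e\|_{-1}\lesssim h^{r-1/2}.
\end{equation}

For smooth $\varphi$, let $(\hat y,\hat z)$ solve \eqref{cont} with $f=0$ and $y_d=\varphi$, and put $\hat\eta=\hat y-R_h\hat y$. We test its second equation with $e$, and use \eqref{err} and $(\nabla e_z,\nabla\hat y)=0$. This gives
\[
(e,\varphi)=b(e,\hat\eta)-(\nabla e_z,\nabla\hat\eta)-(\nabla e,\nabla(\hat z-R_h^0\hat z)),
\]
and therefore
\begin{equation}\label{dual}
|(e,\varphi)|\lesssim h^{r-1/2}\|\hat\eta\|_1+h^{r-3/2}d_h(\hat z).
\end{equation}
By \eqref{reg} with $s=1$ and by \eqref{h3}, we obtain $\|e\|_{-1}\lesssim h^{r-1/2+\sigma}$. Inserting this in \eqref{ez} proves $\|\nabla e_z\|\lesssim h^{r-1/2+\sigma}$, which is \eqref{upz}.

Now let $\varphi$ be harmonic. Then $(e,\varphi)=-(\dn Ge,\varphi)_\Gamma$, and \eqref{reg} with $s=1/2$ gives $\|\hat y\|_{3/2}\lesssim\|\varphi\|_\Gamma$. Moreover $\hat z=G(\hat y-\varphi)$ with $\hat y-\varphi$ harmonic, so \eqref{harm} applies. Both terms in \eqref{dual} are bounded by $Ch^r\|\varphi\|_\Gamma$, whence
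\[
\|\dn Ge\|_\Gamma\lesssim h^r.
\]
Since $\zeta_h=z-Ge$, estimate \eqref{h2} shows that $\|\nabla\rho_h\|\le d_h(z)+d_h(Ge)\lesssim h^{r+1/2}$. Identity \eqref{key} takes the form
\[
\gamma(\eta+\theta^i+\theta^b,\phi)_\Gamma=(\nabla\rho_h,\nabla\phi)+(\dn Ge,\phi)_\Gamma.
\]
We take $\phi=\theta^b$ and use Lemma~\ref{Lsplit}. It gives $\|\theta^i\|_\Gamma\lesssim h^{1/2}\|\theta\|\lesssim h^r$ and
\[
\|\theta^b\|_\Gamma\lesssim h^{-1/2}\|\nabla\rho_h\|+\|\dn Ge\|_\Gamma+\|\eta\|_\Gamma+\|\theta^i\|_\Gamma\lesssim h^r.
\]
This proves \eqref{upu}.
\end{proof}

Lower bounds must exclude a few solutions, such as those that the discrete spaces contain. We use the condition
\begin{equation}\label{nondeg}
u\notin\{q\,\dn p:\ q\in P_{k-m}\}.
\end{equation}
On the unit disc it says that $u$ is not a trigonometric polynomial of degree at most $k-2$.

\begin{theorem}\label{Tlower}
Assume {\rm(A)}, smooth data and \eqref{nondeg}. On every mesh family,
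\[
\|y-y_h\|\approx h^{k-m+1/2},\qquad\|\nabla(y-y_h)\|\approx h^{k-m-1/2}.
\]
If $k>m$, then also $\|\nabla(z-z_h)\|\approx h^{k-m+3/2}$.
\end{theorem}
\begin{proof}
Let $g=z/p$, and suppose that $D^rg=0$ on $\Gamma$. Consider the Taylor polynomial of $g$ of degree $r-1$ at a point of $\Gamma$. Its derivative with respect to that point involves only $D^rg$. It is therefore one fixed $q\in P_{r-1}$ along the connected curve $\Gamma$. Then $\gamma u=\dn z=q\,\dn p$, contrary to \eqref{nondeg}. So $|D^rg|$ is bounded below on some subarc, and \eqref{applow} gives
\[
\delta:=d_h(z)\gtrsim h^{r+1/2}.
\]
As $\|\nabla e_z\|\ge\delta$, the assertion on $z$ follows from \eqref{upz}.

For the state we use the test function $\phi_h=I_hz-R_h^0I_hz$. By \eqref{int},
\[
\|\nabla(\phi_h-(z-R_h^0z))\|\le\|\nabla(I_hz-z)\|\lesssim h^k=o(\delta),\qquad
\|\phi_h\|_\Gamma=\|I_hz-z\|_\Gamma\lesssim h^{k+1}=o(h\delta).
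\]
Since $R_h^0\phi_h=0$, estimate \eqref{AN} gives $\tn{\phi_h}\lesssim h\delta$. On the other hand, \eqref{err} gives
\[
b(e,\phi_h)=(\nabla(z-R_h^0z),\nabla\phi_h)\ge\delta^2/2.
\]
Consequently
\begin{equation}\label{lowgen}
\tn e\gtrsim h^{-1}d_h(z),
\end{equation}
with a constant independent of $\kappa$. Thus $\tn e\gtrsim h^{r-1/2}$. The boundary part of this norm is $O(h^r)$ by \eqref{upu}, so $\|e\|\gtrsim h^{r-1/2}$. Finally, \eqref{AN} with $v=e$ gives $\|\nabla e\|\gtrsim h^{r-3/2}$. The upper bounds are those of Theorem~\ref{Tupper}.
\end{proof}

We turn to the control. By \eqref{err},
\[
(\nabla e,\nabla z)=(\nabla e,\nabla e_z)=b(e,e-\eta)+(\nabla\eta,\nabla e_z).
\]
The terms containing $\eta$ are $O(h^{k+r-1/2})$. Under \eqref{nondeg}, we therefore have
\begin{equation}\label{pos}
(\nabla e,\nabla z)=(1+o(1))\tn e^2\approx h^{2r-1}.
\end{equation}
For smooth $\varphi$, equation \eqref{err} with $\phi=I_h\varphi$, estimate \eqref{int} and Theorem~\ref{Tupper} give
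\begin{equation}\label{mom}
|b(e,\varphi)+(e_z,\Delta\varphi)|=|b(e,\varphi-I_h\varphi)-(\nabla e_z,\nabla(\varphi-I_h\varphi))|\lesssim h^{k+r-1/2+\sigma}|\varphi|_{k+1}.
\end{equation}

\begin{theorem}\label{Tborder}
Assume {\rm(A)} with $k=m$. There are smooth data for which $\|u-u_h\|_\Gamma\approx h$ on every mesh family. There are also smooth data for which $\|z-z_h\|\approx\|\nabla(z-z_h)\|\approx h$ on every mesh family.
\end{theorem}
\begin{proof}
Here $r=1$. By \eqref{cont}, $(\nabla e,\nabla z)=b(e,y-y_d)+\gamma(e,y_d)_\Gamma$. If \eqref{nondeg} holds, then \eqref{pos} and \eqref{mom} with $\varphi=y-y_d$ yield
\begin{equation}\label{two}
(e_z,f+\Delta y_d)+\gamma(e,y_d)_\Gamma\gtrsim h.
\end{equation}
Fix a smooth function $u$ on $\Gamma$ that satisfies \eqref{nondeg}.

First let $y$ be its harmonic extension, and let $z$ be biharmonic with $z=0$ and $\dn z=\gamma u$ on $\Gamma$. This is the solution for $f=0$ and the harmonic target $y_d=y+\Delta z$. The first term in \eqref{two} vanishes, so $\|e\|_\Gamma\gtrsim h$.

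Next choose a smooth $z$ with $z=0$, $\dn z=\gamma u$ and $-\Delta z=u$ on $\Gamma$, and put $y=-\Delta z$. This is the solution for $f=\Delta^2z$ and $y_d=0$. The second term in \eqref{two} vanishes, so $\|e_z\|\gtrsim h$. Theorem~\ref{Tupper} and the Poincar\'e inequality complete the proof.
\end{proof}

\section{An interpolated boundary condition}\label{S6}
The failure is caused by $V_h^0$ alone. Following Scott \cite{Scott}, we keep $V_h$ and replace $V_h^0$ by $\widetilde V_h^0$. The order announced in \cite{DC} then holds whatever the degree of the boundary. We do not claim that it is optimal for the modified method.

\begin{theorem}\label{Tfix}
Let $\Gamma$ be an analytic Jordan curve, and let the data be smooth. With $\widetilde V_h^0$ in place of $V_h^0$, problem \eqref{d1}--\eqref{d2} has a unique solution, and on every mesh family
\[
\|y-y_h\|+\|u-u_h\|_\Gamma+\|\nabla(z-z_h)\|\lesssim h^{k-1/2}.
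\]
\end{theorem}
\begin{proof}
For zero data, \eqref{energy} gives $y_h=0$, and then $\phi=z_h$ gives $z_h=0$. So the system is uniquely solvable.

Let $\psi\in\widetilde V_h^0$. Lemma~\ref{Lsplit} and $\|\psi\|\lesssim\|\nabla\psi\|+\|\psi\|_\Gamma$ give $\|\psi\|_1\lesssim\|\nabla\psi\|$. The Gauss--Lobatto rule is exact up to degree $2k-1$ and returns zero for $\psi\,\dn y$. Hence
\[
|(\dn y,\psi)_{E_K}|\lesssim h^{2k+1}\|\psi\|_{W^{k,\infty}(K)}\lesssim h^{k+1}\|\psi\|_{1,K}.
\]
We sum over the $O(h^{-1})$ boundary elements. In the notation of Section~\ref{S5}, this gives
\begin{equation}\label{cons}
|(\nabla\theta,\nabla\psi)|=|(\dn y,\psi)_\Gamma|\lesssim h^{k+1/2}\|\nabla\psi\|.
\end{equation}

The second equation in \eqref{err} is unchanged. Let $\tilde z$ be the Ritz projection of $z$ onto $\widetilde V_h^0$, and put $\psi=\tilde z-z_h$. Since $I_hz\in\widetilde V_h^0$, we have $\|\nabla(z-\tilde z)\|\lesssim h^k$. The choice $\phi=\psi$ gives $\|\nabla\psi\|\lesssim\tn e\lesssim\tn\theta+h^k$. The choice $\phi=\theta$, Lemma~\ref{Lsplit} and \eqref{cons} give
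\[
\tn\theta^2=(\nabla(z-\tilde z),\nabla\theta^b)+(\nabla\psi,\nabla\theta)-b(\eta,\theta)\lesssim h^{k-1/2}\tn\theta+h^{2k+1/2}.
\]
Thus $\tn\theta\lesssim h^{k-1/2}$, and the assertion follows.
\end{proof}

\section{Examples}\label{S7}
We return to the original method \eqref{d1}--\eqref{d2}.

\subsection{Example one}
Let $f=0$, $y_d=1$ and $\Gamma_1=\Gamma$. Then $(y_*,u_*,z_*)=(1,0,0)$. By Theorem~\ref{Tlimit},
\[
y_h\to1\ \text{in }L^2(\Omega),\qquad u_h\to0\ \text{in }L^2(\Gamma),\qquad J(y_h,u_h)\to0.
\]
The discrete states reach the target with vanishing control, although the true minimum of $J$ is positive.

This happens for $k=1$ on the unit disc, where the true solution is
\[
y=u=\frac1{1+2\gamma},\qquad z=\frac{\gamma(|x|^2-1)}{2+4\gamma}.
\]
It happens for every $k$ on the convex analytic domain $\{x_2^2+\cosh x_1<2\}$, whose boundary has infinite degree. Indeed, suppose that a polynomial $q_0(x_1,x_2^2)+x_2q_1(x_1,x_2^2)$ vanishes on this boundary. By symmetry, $q_j(x_1,2-\cosh x_1)=0$ on an interval for $j=0,1$. Since $\cosh$ is transcendental, $q_0=q_1=0$.

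\subsection{Example two}
Let $\Omega$ be the unit disc, $p=1-|x|^2$, $k\ge2$ and $r=k-1$. With $\xi=x_1+ix_2$, put
\[
g_N=\frac{N!}{(N+r)!}\operatorname{Re}\xi^{N+r},\qquad N=0,1,2,\dots
\]
Then $-\Delta(pg_N)=4(N+r+1)g_N$ in $\Omega$, and $\dn(pg_N)=-2g_N$ on $\Gamma$. We take the following data and solution:
\begin{equation}\label{data}
f=0,\qquad y_d=-\Big(\frac2\gamma+4k\Big)g_0,\qquad y=-\frac2\gamma g_0,\qquad z=pg_0.
\end{equation}
Condition \eqref{nondeg} holds. Although $y$ belongs to $V_h$, Theorem~\ref{Tlower} gives $\|y-y_h\|\approx h^{k-3/2}$ on every mesh family. For quadratic elements the true state is linear, while $\|\nabla y_h\|\approx h^{-1/2}$.

Theorem~\ref{Tborder} shows that the control estimate \eqref{upu} is sharp on the disc for $k=2$. We finish with the remaining degrees. The idea is to modulate the mesh along $\Gamma$, so that the boundary layer in $e$ resonates with a harmonic function of high frequency.

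\begin{theorem}\label{Tdisc}
Let $k\ge3$ and take the data \eqref{data}. There is a mesh family of the unit disc on which $\|u-u_h\|_\Gamma\approx h^{k-1}$.
\end{theorem}
\begin{proof}
We shall fix first a small $\varepsilon>0$ and then a large $L\ge\varepsilon^{-5}$. For $N\to\infty$ put $h=1/(LN)$ and
\[
A=\{\xi\in\Gamma:|\xi^N-1|\le\varepsilon^2\},\qquad H(x)=\max\{\varepsilon h,\ h-\operatorname{dist}(x,A)\}.
\]
The length of $A$ is comparable to $\varepsilon^2$, and $H$ has Lipschitz constant one. Hence there are meshes with $cH\le h_K\le H$ on each $K$, where $c$ and $\alpha$ are absolute constants. They are obtained in the standard way, by newest vertex bisection of a fixed curved triangulation in reference coordinates, followed by replacing the interior sides with chords. Thus $\kappa=1/(c\varepsilon)$, which does not depend on $L$. Until $\varepsilon$ is fixed, the constants below are independent of $\varepsilon$ and $L$, and $N$ is large in terms of both.

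The quantity $|D^rg_0|$ is a positive constant, and $h_K\ge ch$ on the elements meeting $A$. By \eqref{applow} and \eqref{lowgen},
\begin{equation}\label{r1}
d_h(z)\gtrsim\varepsilon h^{r+1/2},\qquad\tn e\gtrsim\varepsilon h^{r-1/2}.
\end{equation}
In particular $\|\eta\|_1=o(\tn e)$, so the inverse inequality for $\theta$ gives $\|\nabla e\|\lesssim(\varepsilon h)^{-1}\tn e$.

Let $v=pg_N$ and $\varphi=-\Delta v$. The function $\varphi$ is harmonic. Using $\||x|^N\|\approx N^{-1/2}$ and $\|p|x|^N\|\approx N^{-3/2}$, we compute
\begin{equation}\label{r2}
|v|_{k+1}\lesssim N^{1/2},\qquad|\varphi|_{k+1}\lesssim N^{5/2},\qquad\|\dn v\|_\Gamma+\|\varphi\|_\Gamma\lesssim N^{1-r}.
\end{equation}
Moreover $|D^r(g_N-g_0)|\lesssim|\xi^N-1|\le2$. An element with $h_K>\varepsilon h$ lies within distance $h$ of $A$, so $|\xi^N-1|\le\varepsilon^2+Nh\le2\varepsilon^2$ on it. The boundary sides of such elements have total length at most $C\varepsilon^2$. Since $r\ge2$, estimate \eqref{appup} gives
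\[
d_h(v-z)^2\lesssim h^{2r+1}\big(\varepsilon^6+\varepsilon^{2r+1}+L^{-1}\big)\lesssim\varepsilon^5h^{2r+1}.
\]
By \eqref{r1}, $d_h(v-z)\lesssim\varepsilon^{3/2}h\tn e$. As $R_h^0e=0$, it follows that
\[
|(\nabla e,\nabla(v-z))|\le\|\nabla e\|\,d_h(v-z)\lesssim\varepsilon^{1/2}\tn e^2.
\]
Fix $\varepsilon$ so small that the left side is at most $\tn e^2/4$. Then \eqref{pos} and \eqref{r1} give
\[
(\nabla e,\nabla v)\ge\tfrac12\tn e^2\ge c_1h^{2r-1},
\]
with $c_1>0$ independent of $L$.

On the other hand, Green's formula, \eqref{mom} and \eqref{r2} yield
\[
(\nabla e,\nabla v)=b(e,\varphi)+(e,\dn v-\gamma\varphi)_\Gamma\le C_1h^{2r+3/2}N^{5/2}+C_1N^{1-r}\|e\|_\Gamma,
\]
with $C_1$ independent of $L$. The first term on the right equals $C_1L^{-5/2}h^{2r-1}$. Fix $L\ge\varepsilon^{-5}$ with $C_1L^{-5/2}\le c_1/2$. Then
\[
\|u-u_h\|_\Gamma\ge\frac{c_1}{2C_1}h^{2r-1}N^{r-1}=\frac{c_1}{2C_1}L^{1-r}h^{k-1}.
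\]
The upper bound is \eqref{upu}.
\end{proof}

\end{document}
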